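# No-Swap-Regret Learning Can Erase a Cost Advantage in the Bertrand Game

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the repeated Bertrand game on the price grid $\{1/k,\dots,1\}$. One firm has marginal cost $0$, and its $n-1$ rivals have cost $c$ but may price below it. Maiti, Liu, Jamieson and Ratliff observed in duopoly experiments that no-swap-regret learners can settle well below $c$, and asked why.

Let every firm run the Blum–Mansour algorithm with Hedge, from a uniform start, with full-information feedback and a common vanishing step size. For every nonzero non-increasing demand function and $n\le k\le\exp(n^{1/5})$, we prove that the long-run average price is
$$(2+o(1))\sqrt{\frac{c\,\ln\ln n}{n}}\qquad(n\to\infty).$$
Thus the efficient firm's profit vanishes, however large its cost advantage. For constant demand and any fixed $n\ge2$, we also determine the extreme outcomes. The price never settles more than one grid step below $\min\{c,2/(n+1)\}$. When $c>2/(n+1)$ and $k\ge12$, sufficiently slow rivals bring it within one step of this floor. Sufficiently fast rivals raise it to at least $c-1/k$.

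## 1 Introduction

In the price competition of Bertrand (1883), a cost advantage is supposed to be valuable. If one firm produces at cost $0$ and its rivals at a cost $c$ below its monopoly price, the textbook outcome is that it serves the market at price $c$. This is the equilibrium outcome in undominated strategies (Blume, 2003; Kartik, 2011), and additional inefficient rivals do not change it.

The game also has equilibria at lower prices. In these, the rivals quote slightly more than the efficient firm but less than their own cost, which is harmless because they sell nothing. Regret guarantees cannot exclude such outcomes, since they are Nash equilibria.

Maiti, Liu, Jamieson and Ratliff (2026, Theorem 2.7) proved that the high-cost duopolist earns nothing under no-swap-regret learning, provided the cost gap exceeds one grid step. One would like to add that the low-cost firm earns about $c$, at least when standard algorithms are used. Their experiments suggest otherwise. For $c=0.5$ the price settles near $0.5$, but for $c=1$ it settles near $0.7$, $0.8$ or $0.9$, depending on the learning rates. They leave open which properties of the learners are responsible. We therefore ask:

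> *How much of its cost advantage does the efficient firm keep when prices are set by standard no-swap-regret learners?*

### 1.1 Problem Setting

There are $n\ge2$ players and a price set $\mathcal P=\{1/k,\dots,1\}$. Player 1, the *leader*, has cost $c_1=0$. The other $m=n-1$ players, the *rivals*, have cost $c_j=c\in(0,1]$. Demand is a non-increasing function $f:(0,1]\to[0,1]$. If $N$ players post the lowest price $x$, each such player $j$ receives $u_j=(x-c_j)f(x)/N$, and the others receive $0$. The lowest price is the *transaction price*.

In round $t$, each player $j$ draws a price $X^j_t$ from a mixed strategy $p^j_t$, independently given the past. It then observes the vector $u_j(\cdot,X^{-j}_t)$. Its swap regret after $t$ rounds is
$$\max_{\phi:\mathcal P\to\mathcal P}\ \sum_{s\le t}\sum_{x\in\mathcal P}p^j_s(x)\big[u_j(\phi(x),X_s^{-j})-u_j(x,X_s^{-j})\big].$$

The learner $\mathrm{BM}(\eta)$ of Blum and Mansour (2007) keeps one copy of Hedge, called a *row*, for each $i\in\mathcal P$. Row $i$ has scores and probabilities
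$$A^j_t(i,x)=\eta\sum_{s<t}p^j_s(i)\,u_j(x,X^{-j}_s),\qquad Q^j_t(i,x)=\frac{e^{A^j_t(i,x)}}{\sum_ye^{A^j_t(i,y)}}.$$
The player uses the stationary distribution $p^j_t=p^j_tQ^j_t$. This is the Hedge-based learner, with the same feedback, that Maiti et al. simulate. Summing the Hedge bound (Cesa-Bianchi and Lugosi, 2006) over the rows shows that its swap regret after $t$ rounds is at most
$$\frac{k\ln k}{\eta}+\frac{\eta t}{8}.\tag{1}$$

Limits in the horizon $T$ are taken with $n$ and $k$ fixed. Each step size is constant over the rounds and depends on $T$ so that $\eta\to0$ and $\eta T\to\infty$. This includes the usual tuning $\eta=\Theta(1/\sqrt T)$.

Let $P_T$ be the expected average transaction price over $T$ rounds, and $\Pi_T$ the leader's expected average utility. Note that $\Pi_T\le P_T$.

### 1.2 Our contributions

We first treat constant demand with any fixed number of firms, including the duopoly. Theorem 2.1 shows that the price cannot settle more than $1/k$ below $\min\{c,2/(n+1)\}$, provided the rivals satisfy a dominance condition that $\mathrm{BM}$ obeys. Theorem 2.2 shows that for $c>2/(n+1)$ this floor is approached when the leader's swap regret, multiplied by the step size of its $\mathrm{BM}$ rivals, is small. Theorem 2.3 shows that sufficiently fast $\mathrm{BM}$ rivals let a $\mathrm{BM}$ leader earn $c-1/k$. In the duopoly with $c=1$ and a fine grid, the ratio of step sizes alone therefore moves the price from about $2/3$ to about $1$.

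Our main result, Theorem 2.4, needs no imbalance between the learners and allows general demand. If the rivals' step size is a fixed multiple $r$ of the leader's, and $n\le k\le\exp(n^{1/5})$, the long-run price is $(2+o(1))\sqrt{rc\ln\ln n/n}$ as $n\to\infty$. Hence the zero-utility theorem of Maiti et al. has no companion that promises the leader a constant fraction of its textbook profit in markets of every size. This holds even when all firms run the same standard algorithm.

### 1.3 Related Works

The closest work is Maiti et al. (2026). Their Appendix B.7 informally attributes the experiments to the firms' reaction speeds. It also notes that a rival who randomizes uniformly above the leader could support prices down to about $2/3$. Theorems 2.1–2.3 make these ideas rigorous and extend them to $n$ firms. We know of no earlier analogue of Theorem 2.4.

Jann and Schottmüller (2015) describe the correlated equilibria of the Bertrand game, and Feldman, Lucier and Nisan (2016) do so for the equivalent first-price auction. Ipsen and Skoulakis (2026) give revenue guarantees for no-swap-regret bidders, which translate to an upper bound of about $c$ on the price. These results do not select among the equilibria below $c$. Deng, Hu, Lin and Zheng (2022) analyze mean-based bidders but forbid overbidding, the counterpart of pricing below cost. Nisan and Zerah (2026) show that many learners eliminate iteratively strictly dominated actions, whereas pricing below cost is only weakly dominated.

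That weakly dominated actions can survive learning is a classical observation (Gale, Binmore and Samuelson, 1995). Kolumbus and Nisan (2022) showed that a losing bidder's multiplicative weights freeze in a second-price auction, and the same freezing underlies our results. Velez and Brown (2019) use payoff monotonicity to restrict equilibrium bids in other auctions, in the spirit of Theorem 2.1. Xu, Yachbes and Zhang (2026) study the effective learning rate of $\mathrm{BM}$ experimentally.

## 2 Results

Section 2.1 varies the learning speeds in a market of fixed size. Section 2.2 fixes their ratio and lets the market grow. Complete proofs are in Appendix A.

### 2.1 Fixed number of firms

Here $f\equiv1$ and $c\in\mathcal P$. For a rival, a price $y\le c$ never pays more than a higher price. Say that rival $j$ *respects dominance* if, in every round,
$$p^j_t(y)\le p^j_t(y')\qquad\text{whenever } y\le c\text{ and }y<y'.$$
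Every row of $\mathrm{BM}$ has this property, and hence so does its stationary distribution. The property already excludes the lowest equilibrium prices.

**Theorem 2.1.** *Suppose that every player has expected swap regret $o(T)$ and every rival respects dominance. Then*
$$\liminf_{T\to\infty}P_T\ \ge\ \min\Big\{c,\frac2{n+1}\Big\}-\frac1k .$$

*Proof Sketch.* Rivals rarely match or undercut a price $x<c$, since doing so loses money. Given that a rival prices above $x$, it chooses the next grid price with probability at most $1/(k(1-x))$. Below the stated level, this makes a one-step increase profitable for the leader. ∎

For $n=2$ and $c\le2/3$, the price is therefore at least $c-1/k$ at all learning rates. This explains the Hedge-based experiments with $c=0.5$. For larger $c$, the next theorem gives a property of the learners that pushes the price down to the floor.

**Theorem 2.2.** *Let $\varepsilon\in(0,1]$ and $z\in\mathcal P$ satisfy $(1+\varepsilon)\frac2{n+1}\le z\le\min\{c,3/4\}$. Let the rivals run $\mathrm{BM}(\eta_2)$. Let the leader run any learner whose swap regret is at most $R$ at all times $t\le T$. If $R\,\eta_2\le10^{-4}\varepsilon^2$, then*
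$$\limsup_{T\to\infty}P_T\le z .$$

*Proof Sketch.* Rivals learn about prices above $z$ only when the leader prices above $z$. Until they have learned, such rounds cost the leader regret. Its regret budget is too small to teach them. ∎

**Remark.** Let the leader run $\mathrm{BM}(\eta_1)$ with $\eta_1\le\sqrt{8k\ln k/T}$. By (1), the hypothesis holds when $\eta_2/\eta_1\le\varepsilon^2/(2\cdot10^4\,k\ln k)$. If $c>2/(n+1)$ and $k\ge12$, we may take $z$ to be the first grid price above $2/(n+1)$, with $\varepsilon$ small. So the floor is attained to within $1/k$.

Reversing the imbalance restores the textbook profit.

**Theorem 2.3.** *Let the leader run $\mathrm{BM}(\eta)$ and the rivals run $\mathrm{BM}(r\eta)$, for a fixed $r\ge22nk^4$. Then*
$$\liminf_{T\to\infty}\Pi_T\ge c-\frac1k .$$

*Proof Sketch.* The rivals abandon all prices below $c$ before the leader can learn to avoid $c-1/k$. ∎

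### 2.2 Growing number of firms

Theorems 2.2 and 2.3 use very unequal speeds. When the speeds are comparable and $n$ is large, the price lies at a scale strictly between $1/n$ and $c$. We normalize $f(0^+)=1$, which amounts to rescaling the utilities and the step sizes.

**Theorem 2.4.** *Fix $c\in(0,1]$, $r>0$ and a non-increasing demand function with $f(0^+)=1$. Let the leader run $\mathrm{BM}(\eta)$ and the rivals run $\mathrm{BM}(r\eta)$, and put*
$$p^\star=2\sqrt{\frac{rc\,\ln\ln n}{n}} .$$
*For every $\varepsilon>0$ there is $n_0$ such that, whenever $n\ge n_0$ and $n\le k\le\exp(n^{1/5})$,*
$$(1-\varepsilon)p^\star\le\liminf_{T\to\infty}\Pi_T\le\limsup_{T\to\infty}P_T\le(1+\varepsilon)p^\star .$$

*Proof Sketch.* Measure time in units of $k/\eta$ rounds. A rival learns to avoid a price only when that price would have won. The rivals therefore vacate the grid from the bottom, behind a front that moves at speed $v=rc/m$ while the leader prices high.

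By time $\tau$, a price $x$ behind the front has a score of about $x(\tau-x/v)\le v\tau^2/4$ in a typical row of the leader. The rows indexed by such prices are used more often, so they learn up to $e^{v\tau^2/4}$ times faster. Once their scores reach order $\ln m$, they trap the stationary distribution at low prices. This happens when $v\tau^2/4\approx\ln\ln m$, with the front at $2\sqrt{v\ln\ln m}$.

From then on the leader undercuts its rivals, and they almost stop learning. We show that the front advances only negligibly over the entire remaining horizon. ∎

**Remark.** With constant demand, the game is a first-price auction with values $1,1-c,\dots,1-c$ in which overbidding is allowed. In the regime of Theorem 2.4, the seller's revenue tends to the *highest* value, even when all other values are zero.

## 3 Conclusion

Under Blum–Mansour learning, a cost advantage pays only to the extent that rivals learn to stop quoting below cost, and the leader's own learning cuts this process short. We determined the extreme prices for constant demand, and the exact asymptotic price in large markets.

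We have not determined the duopoly price at intermediate ratios of step sizes, such as the value near $0.8$ observed at equal rates. Our $n_0$ is also very large, so Theorem 2.4 is not a numerical prediction for small markets. Regret matching and bandit feedback remain to be analyzed.

## A Omitted proofs

### A.1 Technical lemmas

We drop the superscript for the leader. Let $Y_t$ be the lowest rival price, and let $\Pr_t$ and $\mathbb E_t$ condition on the history before round $t$.

Select one of the lowest-priced players uniformly at random, and say that it *wins*. Let $\sigma^j_t(x)$ be the probability that $j$ wins if it posts $x$, which equals its expected market share. Since $\int_0^1\rho^Nd\rho=1/(N+1)$,
$$\sigma^j_t(x)=\int_0^1\prod_{j'\ne j}G^{j'}_t(x,\rho)\,d\rho,\qquad G^j_t(x,\rho):=p^j_t(>x)+\rho\,p^j_t(x).$$

For a player running $\mathrm{BM}(\eta_j)$, define
$$B^j_t(i,x)=\eta_j\,|x-c_j|\,f(x)\sum_{s<t}p^j_s(i)\,\sigma^j_s(x).$$
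Let $\bar\eta$ be the largest step size among these players, and let $\delta=\bar\eta^{1/3}$.

**Lemma A.1.** *There is an event $\mathcal E$, of probability tending to $1$ as $T\to\infty$, on which all such players satisfy*
$$(1-\delta)B^j_t(i,x)-\delta\le|A^j_t(i,x)|\le(1+\delta)B^j_t(i,x)+\delta\qquad\text{for all }i,x,t.$$

*Proof.* Fix $j,i,x$. The increments of $A$ all have the same sign. So $|A|$ has increments in $[0,\bar\eta]$, and their conditional means are the increments of $B$. By convexity of the exponential, the two processes
$$\exp\Big(\big[\pm\delta|A_t|-(e^{\pm\delta}-1)B_t\big]/\bar\eta\Big)$$
are supermartingales. By Ville's maximal inequality, each ever exceeds $e^{\delta^2/\bar\eta}$ with probability at most $e^{-1/\delta}$. Now use $e^{\pm\delta}-1\le\pm\delta+\delta^2$ and a union bound over at most $2nk^2$ processes. ∎

**Lemma A.2.** *Let $z<x$ be prices and $d=k(x-z)$. Suppose that $p^j_t(y)\ge\nu\,p^j_t(>z)$ for every rival $j$ and every price $y\in(z,x]$, where $\nu>0$. Then*
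$$\sigma_t(x)\le\frac{\Pr_t(Y_t>z)}{1+m\nu d/2}\le\frac{\sigma_t(z)}{1+m\nu d/2}.$$

*Proof.* We have
$$G^j_t(x,\rho)\le p^j_t(>z)\big(1-\nu(d-\rho)\big)\le p^j_t(>z)\,e^{-\nu d(1-\rho)}.$$
Multiply over the rivals and integrate. With $\mu=m\nu d$, the resulting factor is $(1-e^{-\mu})/\mu$. This is at most $1/(1+\mu/2)$ because $\tanh(\mu/2)\le\mu/2$. ∎

We also use an elementary estimate. If $\psi\ge0$ is non-increasing and $0=w_1\le w_2\le\cdots$ has increments at most $\bar\eta$, then
$$\sum_s\psi(w_s)(w_{s+1}-w_s)\le\bar\eta\,\psi(0)+\int_0^\infty\psi(w)\,dw.\tag{2}$$

### A.2 Fixed number of firms

**Proof of Theorem 2.1.** Call a round *bad* if $Y_t<c$ and $Y_t\le X_t$. In a bad round, some rival gains at least $1/(nk)$ from the map $y\mapsto\max\{y,c\}$. This map never lowers a rival's utility, so the expected number of bad rounds is $o(T)$.

Let $p_0=\min\{c,2/(n+1)\}$, and fix a price $x$ with $x^+:=x+1/k\le p_0$. Condition on the history and on $X_t=x<Y_t$. By dominance, each rival posts $x^+$ with probability at most $1/(k(1-x))$. If $N$ rivals do so, the leader's share at $x^+$ is $1/(N+1)\ge1-N/2$. Since $mx^+\le2(1-x^+)$, the leader's expected gain from swapping $x$ to $x^+$ is at least
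$$x^+\Big(1-\frac m{2k(1-x)}\Big)-x\ \ge\ \frac1k\Big(1-\frac{1-x^+}{1-x}\Big)\ \ge\ \frac1{k^2}.$$

Every other round with $X_t=x$ is bad, and there the swap loses at most $1$. The leader's regret bound thus implies that it posts $x$ in $o(T)$ rounds in expectation. Outside the bad rounds and the rounds in which the leader posts such an $x$, the transaction price exceeds $p_0-1/k$. ∎

**Proof of Theorem 2.2.** Put $\beta=10^{-4}\varepsilon^2$ and $\alpha_t=\Pr_t(\text{all prices exceed }z)$. Call a round *calm* if every rival score at a price above $z$ has absolute value at most $\varepsilon/8$.

Rival scores at prices up to $z$ are nonpositive, and $1-z\ge1/4$. So in a calm round every row of rival $j$, and hence $p^j_t$, satisfies
$$kp^j_t(i)\le6\ \ \text{for all } i,\qquad p^j_t(>z)\ge\frac16,\qquad p^j_t(y)\ge\frac{e^{-\varepsilon/4}}{k(1-z)}\,p^j_t(>z)\ \ \text{for } y>z.$$

The hypothesis on $z$ gives $mz\ge2(1+\varepsilon)(1-z)$. Also $(1+\varepsilon)e^{-\varepsilon/4}\ge1+\varepsilon/2$. For a price $x>z$, put $\kappa=(x-z)/z\ge1/(kz)$. In a calm round, Lemma A.2 gives
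$$z\Pr\nolimits_t(Y_t>z)-x\sigma_t(x)\ \ge\ z\Pr\nolimits_t(Y_t>z)\frac{\varepsilon\kappa/2}{1+(1+\varepsilon/2)\kappa}\ \ge\ \frac{\varepsilon}{5k}\Pr\nolimits_t(Y_t>z).$$

The leader's gain from the map $x\mapsto\min\{x,z\}$ in round $t$ is at least
$$\xi_t:=\mathbf 1[Y_t>z]\sum_{x>z}p_t(x)\big(z-u_1(x,X_t^{-1})\big).$$
Hence every partial sum of the $\xi_t$ is at most $R\le\beta/\eta_2$.

Put $\theta=\varepsilon/(10k)$. In a calm round we have $|\xi_t|\le1$, $\mathbb E_t\xi_t\ge2\theta\alpha_t$ and $\mathbb E_t\xi_t^2\le\alpha_t$. Therefore $\mathbb E_te^{-\theta\xi_t}\le e^{-\theta^2\alpha_t}$. Apply Ville's inequality to $\exp(\theta^2\sum\alpha_s-\theta\sum\xi_s)$, stopped at the first round that is not calm. With probability at least $1-e^{-\theta\beta/\eta_2}\to1$,
$$\sum_{s<t}\alpha_s\le\frac{2\beta}{\theta\eta_2}=\frac{20k\beta}{\varepsilon\eta_2}\qquad\text{whenever all rounds before $t$ are calm.}\tag{3}$$

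In calm rounds, $\sigma^j_s(y)\le\alpha_s/p^j_s(>z)\le6\alpha_s$ for $y>z$. So (3) gives $B^j_t(i,y)\le720\beta/\varepsilon=0.072\,\varepsilon$. On $\mathcal E$, and for large $T$, round $t$ is then calm as well.

With probability tending to $1$, all rounds are therefore calm, and (3) gives $\sum_{t\le T}\alpha_t=o(T)$. ∎

**Proof of Theorem 2.3.** Assume $z:=c-1/k>0$, since otherwise there is nothing to prove. Work on $\mathcal E$ with $\delta\le1/k$. We show by induction on $t$ that
$$\eta\sum_{s<t}\Pr\nolimits_s(Y_s\le z)\le\tfrac12 .\tag{4}$$

Suppose (4) holds for $t$, and let $s\le t$. For a row $i$ of the leader, put $W=\eta\sum_{s'<s}p_{s'}(i)$. Then
$$A_s(i,z)\ge(1-\delta)z(W-\tfrac12)-\delta,\qquad A_s(i,x)\le(z-\tfrac1k)W\quad\text{for }x<z.$$
Hence $A_s(i,x)\le A_s(i,z)+1$ for $x<z$, and so $p_s(\ge z)\ge1/(ek)$. A rival thus wins at a price at most $z$ with probability at least $\Pr_s(Y_s\le z)/(2ek)$.

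Now fix a rival $j$, a row $i$ and a price $y\le z$. The price $c$ has score $0$, so $Q^j_s(i,y)\le e^{\delta-(1-\delta)B^j_s(i,y)}$. Since $c-y\ge1/k$, estimate (2) gives, for large $T$,
$$\sum_sp^j_s(i)\,Q^j_s(i,y)\,\sigma^j_s(y)\le\frac{2k}{r\eta}.$$
Sum over $j,i,y$ and use stationarity. The probabilities that a rival wins at a price at most $z$ add up to at most $2mk^3/(r\eta)$. Thus
$$\eta\sum_{s\le t}\Pr\nolimits_s(Y_s\le z)\le\frac{4emk^4}{r}\le\frac12,$$
which completes the induction.

By (4), the fixed price $z$ would earn $zT-o(T)$ in expectation. The theorem follows from (1). ∎

### A.3 Growing number of firms

Fix $\varepsilon\in(0,1/25]$ and define
$$v=\frac{rc}m,\qquad\Lambda=\ln\ln m,\qquad b=2\sqrt{v\Lambda},\qquad D=\frac bv,\qquad a=2b,$$
$$v'=\frac v{(1-\varepsilon)^2}\le(1+3\varepsilon)v,\qquad\ell=m^{-2/3},\qquad\zeta=e^{-m^{1/4}}.$$
Then $bD=4\Lambda$ and $b/p^\star\to1$. Also $1/k\le\ell=o(b)$, $D/\sqrt m\to\infty$ and $kD\zeta\to0$.

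A price or row is *low* if it is at most $a$, and *high* otherwise. For low $y$ we have $f(y)=1-o(1)$ and $c-y=(1-o(1))c$.

In this subsection, $o(\cdot)$ refers to $n\to\infty$, uniformly in $k$, rounds, rows and prices. The only exception is $o(T)$. We first take $n$ large. We then take $T$ so large that $\eta$ and $\delta$ are as small as needed in terms of $n$ and $k$. All lemmas are asserted on $\mathcal E$.

For a sequence $(\varphi_s)$, write
$$\int_{t'}^t\varphi:=\frac\eta k\sum_{t'\le s<t}\varphi_s,\qquad\int^t\varphi:=\int_1^t\varphi .$$
The elapsed time is $\tau_t=\int^t1$. The time that the leader has spent at high prices is $H_t=\int^tp(\mathrm{high})$. Define also
$$\chi_t(y)=\int_0^1\prod_{j=1}^nG^j_t(y,\rho)\,d\rho,\qquad L_t(y)=rc\int^t\chi(y).$$
Note that $\Pr_t(\text{all prices exceed }y)\le\chi_t(y)\le\sigma^j_t(y)$ for every player $j$. The function $L_t(y)$ is non-increasing in $y$ and non-decreasing in $t$.

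The *front* $F_t$ is the smallest price $y$ with $L_t(y)<\ln(1/\varepsilon)$, or $\infty$ if there is none. Let $g_t$ be the conditional probability that a rival wins round $t$ at a price at least $F_t$.

Call round $t$ *regular* if $F_t\le3b/2$ and $H_t\le2D$. Both quantities are non-decreasing, so the regular rounds form an initial segment. We will show that every round is regular. The first lemma says that the rivals keep substantial weight on all prices beyond the front.

**Lemma A.3.** *In a regular round $t$, the following hold for every rival $j$ and row $i$.*

1. *For all $y$, $\;kQ^j_t(i,y)\le(1+2a)\min\{1,e^{A^j_t(i,y)}\}$.*
2. *For $y\ge F_t$, $\;kQ^j_t(i,y)\ge\varepsilon/2$. If $y$ is also low, then $kQ^j_t(i,y)\ge(1-\varepsilon)e^{-L_t(y)}$.*
3. *For $x\ge F_t+\ell$, and in particular for high $x$, we have $\sigma_t(x)\le\Pr_t(Y_t\ge x)\le\zeta$ and $\sigma^j_t(x)\le\zeta\,p_t(\ge x)$.*

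*By stationarity, the bounds that do not depend on $i$ also hold for $kp^j_t(y)$.*

*Proof.* Part 3 follows from part 2: each rival puts mass at least $\varepsilon\ell/2$ on $[F_t,x)$, and $(1-\varepsilon\ell/2)^{m-1}\le\zeta$.

We prove parts 1 and 2 by induction on $t$. For high $y$, the earlier rounds give $B^j_t(i,y)\le2r\zeta H_t$, so $|A^j_t(i,y)|\le a/10$. Scores at low prices are nonpositive. Therefore
$$(1-a)e^{-a/10}\le\frac1k\sum_ye^{A^j_t(i,y)}\le e^{a/10}.$$
This proves part 1, and part 2 for high $y$.

For low $y$ and $s<t$, we have $G^j_s(y,\rho)\ge1-2a$, so $\sigma^j_s(y)\le\chi_s(y)/(1-2a)$. Hence
$$B^j_t(i,y)\le\frac{1+2a}{1-2a}\,L_t(y).$$
If $y\ge F_t$, then $L_t(y)<\ln(1/\varepsilon)$, so the right side is $L_t(y)+o(1)$. Part 2 follows. ∎

The next lemma relates the position of the front to the rivals' sales.

**Lemma A.4.** *If all rounds before $t$ are regular, then*
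$$\min\{F_t,a\}\le v'\int^tg+\frac1k,\tag{5}$$
*and, for every low $y$,*
$$\int^t\Pr(\text{a rival wins at a price}\le y)\le\frac yv+o(D).\tag{6}$$

*Proof.* Fix a low price $y<F_t$. In each round $s$ with $y\ge F_s$, this price contributes at least $\frac mk(1-\varepsilon)e^{-L_s(y)}\chi_s(y)$ to $g_s$. Over these rounds, $L(y)$ rises from $0$ to at least $\ln(1/\varepsilon)$. A left Riemann sum of $e^{-L}$ dominates its integral, so $y$ contributes at least $(1-\varepsilon)^2/(kv)$ to $\int^tg$. There are at least $k\min\{F_t,a\}-1$ such prices, which proves (5).

For (6), fix a rival $j$, a row $i$ and a low price $y'$. The increment of $B^j(i,y')$ in round $s$ is $(1-o(1))\,rc\,\eta\,p^j_s(i)\sigma^j_s(y')$. By Lemma A.3(1), Lemma A.1 and (2),
$$\int^tp^j(i)\,Q^j(i,y')\,\sigma^j(y')\le\frac{1+o(1)}{rc\,k^2}.$$
Sum over the $k$ rows, the $m$ rivals and the $ky$ prices $y'\le y$, and use $y/v\le2D$. ∎

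Let $t_*$ be the last round with $\tau_{t_*}\le(1-2\varepsilon)D$. Since $g\le1$ and $H_t\le\tau_t$, induction using (5) shows that every round $t\le t_*$ is regular and satisfies
$$F_t\le v'\tau_t+1/k.\tag{7}$$
We next show that the leader is still almost uniform during these rounds.

**Lemma A.5.** *For $t\le t_*$, we have $p_t(\mathrm{low})=o(1)$, and $1-o(1)\le kp_t(x)\le M:=2(\ln m)^{1-\varepsilon}$ for all $x$.*

*Proof.* We prove by induction that $kp_t(x)\le M$ for all $x$, and that $kp_t(x)\le1+\varepsilon/2$ for high $x$. Assume these bounds for all earlier rounds. For every row $i$,
$$B_t(i,x)\le MD\zeta=o(1)\quad(x\text{ high}),\qquad B_t(i,x)\le MaD=8M\Lambda=o(\ln m)\quad(x\text{ low}).$$

Now let $i$ be high and $x$ low. By (7) and Lemma A.3(3), $\sigma_s(x)\le\zeta$ unless $\tau_s>(x-2\ell)/v'$. Hence
$$\frac{B_t(i,x)}{1+\varepsilon/2}\le x\Big(\tau_t-\frac{x-2\ell}{v'}\Big)_++D\zeta\le\frac{(v'\tau_t+2\ell)^2}{4v'}+D\zeta\le(1+o(1))(1-\varepsilon)^2\Lambda .$$
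The last step uses $vD^2/4=\Lambda$ and $1-2\varepsilon\le(1-\varepsilon)^2$. It follows that $A_t(i,x)\le(1-\varepsilon)\Lambda$.

The leader's scores are nonnegative, so $kQ_t(i,x)\le e^{A_t(i,x)}$. We obtain three bounds:

- $kQ_t(i,x)\le1+o(1)$ when $x$ is high;
- $kQ_t(i,x)\le m^{1/10}$ for all $i$ and $x$;
- $kQ_t(i,x)\le(\ln m)^{1-\varepsilon}$ when $i$ is high.

By stationarity, $p_t(\mathrm{low})\le am^{1/10}=o(1)$. Using stationarity again,
$$kp_t(x)\le(\ln m)^{1-\varepsilon}+am^{1/5}\le M.$$
Together with the first bound, this closes the induction.

Finally, every row has $\frac1k\sum_xe^{A_t(i,x)}\le1+o(1)+am^{1/10}=1+o(1)$. This gives the lower bound on $kp_t(x)$. ∎

If some posted price is at most a low price $y$, then either the leader prices low or a rival wins at a price at most $y$. So (6) and Lemma A.5 give
$$\int^s\chi(y)\ge\tau_s-\frac yv-o(D)\qquad(s\le t_*,\ y\text{ low}).\tag{8}$$
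We deduce that the rivals leave the bottom of the grid and do not return.

**Lemma A.6.** *In every regular round $t\ge t_*$, we have $F_t>(1-4\varepsilon)b$, and $\sigma_t(x)=1-o(1)$ for all $x\le(1-10\varepsilon)b$.*

*Proof.* Put $y_2=(1-4\varepsilon)b$ and $y_1=(1-10\varepsilon)b$. By (8), $L_{t_*}(y)\ge rc\,\varepsilon D>\ln(1/\varepsilon)$ for $y\le y_2$. Hence $F_t>y_2$.

Suppose that $s\le t_*$, $i\ge F_s$ and $y\le v\tau_s-\varepsilon b$. Before round $s$ we have $kp^j(i)\ge\varepsilon/2$, so (8) gives
$$B^j_t(i,y)\ge(1-o(1))\,rc\,\varepsilon^2D/2\ge\sqrt m .$$
By Lemma A.3(1), it follows that $kQ^j_t(i,y)\le\zeta$. We apply this twice.

First take $s=t_*$. This covers all high rows and all $y\le y_2$. The low rows have total mass at most $2a$, and each gives probability at most $2a$ to low prices. Thus
$$p^j_t(\le y_2)\le\zeta+4a^2 .$$

Next take the last $s$ with $\tau_s\le(1-8\varepsilon)D$. By (7), $F_s\le y_2$, so this covers all rows $i>y_2$ and all $y\le y_1$. Thus
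$$p^j_t(\le y_1)\le\zeta+2a(\zeta+4a^2)=o(1/m).$$
A union bound over the rivals finishes the proof. ∎

For $s\ge t_*$, let $w_s(i)=\int_{t_*}^skp(i)$ measure how much the leader's row $i$ has been used since $t_*$. Its increments are at most $\eta$. Let $J=\mathcal P\cap[b/2,(1+\varepsilon)b/2]$, so that $|J|\ge\varepsilon kb/3$. In regular rounds $s\ge t_*$, Lemma A.6 gives
$$B_s(i,x)\ge B_{t_*}(i,x)+(1-o(1))\frac b2\,w_s(i)\qquad(x\in J).\tag{9}$$

The last two lemmas bound the movement of the front after $t_*$.

**Lemma A.7.** *If $t>t_*$ and all rounds before $t$ are regular, then $H_t-H_{t_*}\le3\varepsilon D+o(D)$.*

*Proof.* Stationarity equates the flows between low and high prices:
$$\Phi_s:=\sum_{i\text{ low}}p_s(i)Q_s(i,\mathrm{high})=\sum_{i\text{ high}}p_s(i)Q_s(i,\mathrm{low}).$$
We bound $\int_{t_*}^t\Phi$ from above using the first sum, and from below using the second.

Let $i$ be low and $w=w_s(i)$. By (9), its scores on $J$ are at least $bw/3-\delta$. Its scores at high prices are at most $o(1)+2\zeta w$. Therefore
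$$Q_s(i,\mathrm{high})\le\min\Big\{1,\frac4{\varepsilon b}e^{-bw/4}\Big\}.$$
The integral of the right side over $w\ge0$ is $\frac4b\big(1+\ln\frac4{\varepsilon b}\big)\le\frac{2\ln m}b$. There are at most $2kb$ low rows, so (2) gives
$$\int_{t_*}^t\Phi\le5\ln m .$$

Now let $i$ be high and $x\in J$. By Lemma A.5 and (8),
$$B_{t_*}(i,x)\ge(1-o(1))\frac b2\Big((1-2\varepsilon)D-\frac{1+\varepsilon}2D-o(D)\Big)=(1-5\varepsilon-o(1))\Lambda .$$
Once $w_s(i)\ge3\varepsilon D$, inequality (9) adds $(6\varepsilon-o(1))\Lambda$, so $e^{A_s(i,x)}\ge\ln m$. At high prices $x'$, we have $B_s(i,x')\le\zeta kH_s=o(1)$. Since $b\ln m\to0$, these bounds give
$$Q_s(i,\mathrm{low})\ge\frac{\varepsilon b}4\ln m\qquad\text{whenever }w_s(i)\ge3\varepsilon D .$$
Because $H_t-H_{t_*}=\frac1k\sum_{i\text{ high}}w_t(i)$, we obtain
$$\int_{t_*}^t\Phi\ge\frac{\varepsilon b\ln m}4\big(H_t-H_{t_*}-3\varepsilon D-\eta\big).$$

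Comparing the two bounds gives $H_t-H_{t_*}\le3\varepsilon D+\eta+20/(\varepsilon b)$. Finally, $1/b=D/(4\Lambda)=o(D)$. ∎

The leader could still push the front upward slowly by pricing just beyond it. The next lemma rules this out, however long the horizon.

**Lemma A.8.** *If $t>t_*$ and all rounds before $t$ are regular, then $\int_{t_*}^tg\le H_t-H_{t_*}+o(D)$.*

*Proof.* Fix $s$ with $t_*\le s<t$, and put $z=F_s-1/k$. By Lemma A.6, $z\ge b/2$. For a price $x=z+d/k$ with $d\ge1$, define $\lambda(x)=\min\{1,2md/k\}$, and note that $\lambda(x)\ge1/k$. For $x\le z$, set $\lambda(x)=0$.

By Lemma A.3(1), $\Pr_s(F_s\le Y_s\le x)\le\lambda(x)$. Stationarity then gives
$$g_s\le\sum_xp_s(x)\lambda(x)\le p_s(\mathrm{high})+\sum_{i\text{ low}}p_s(i)\sum_xQ_s(i,x)\lambda(x).\tag{10}$$

Fix $x=z+d/k>z$ and put $\mu=\varepsilon md/(2k)$. The front never moves down, so Lemma A.2 applies with $\nu=\varepsilon/(2k)$ in *every* round before $s$. Also $f(x)\le f(z)$, and $x/z\le1+\mu/4$ because $mb\to\infty$. Hence, for every row $i$,
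$$B_s(i,x)\le\frac{1+\mu/4}{1+\mu/2}\,B_s(i,z)\le(1-\gamma)B_s(i,z),\qquad\gamma:=\frac{\varepsilon\lambda(x)}{24}.$$

Let $B^*=\max_yB_s(i,y)$. By (9), $B^*\ge bw_s(i)/3$. We may assume $\delta\le\gamma/4$. Comparing $x$ with a price that attains $B^*$, Lemma A.1 gives
$$Q_s(i,x)\le e^{2\delta-(\gamma-2\delta)B^*}\le2e^{-\lambda(x)\omega},\qquad\omega:=\frac{\varepsilon b\,w_s(i)}{144}.$$

Split the prices $x>z$ according to whether $\lambda(x)\omega\le4\ln k$. The first group is empty when $\omega>4k\ln k$. In the second group, each price has probability at most $2k^{-2}e^{-\omega/(2k)}$. Therefore
$$\sum_xQ_s(i,x)\lambda(x)\le\psi(\omega):=\min\Big\{1,\frac{4\ln k}\omega\Big\}\mathbf 1[\omega\le4k\ln k]+\frac2ke^{-\omega/(2k)} .$$

The function $\psi$ is non-increasing and does not depend on the position of the front. Its integral is $4\ln k\,(1+\ln k)+4$. Apply (2) to each of the at most $2kb$ low rows. The last term of (10) then contributes
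$$O(\varepsilon^{-1}\ln^2k)=O(\varepsilon^{-1}n^{2/5})=o(D)$$
to $\int_{t_*}^tg$. ∎

**Proof of Theorem 2.4.** Work on $\mathcal E$. Let $t>t_*$, and suppose that all earlier rounds are regular. By Lemmas A.7 and A.8, both $H_t$ and $\int^tg$ are at most
$$\tau_{t_*}+3\varepsilon D+o(D)\le(1+2\varepsilon)D .$$
By (5), $F_t\le(1+6\varepsilon)b<3b/2$, so round $t$ is regular. By induction, every round is regular and has $F_t\le(1+6\varepsilon)b$.

By Lemma A.3(3), on $\mathcal E$ the conditional expected transaction price in every round is at most $F_t+2\ell+\zeta\le(1+7\varepsilon)b$. Since $\Pr(\mathcal E)\to1$,
$$\limsup_{T\to\infty}P_T\le(1+7\varepsilon)b .$$

Let $x$ be the largest grid price not exceeding $(1-10\varepsilon)b$. By Lemma A.6, on $\mathcal E$ we have $xf(x)\sigma_t(x)\ge(1-11\varepsilon)b$ for all $t\ge t_*$. Moreover, $t_*\le1+kD/\eta=o(T)$. By (1), the leader earns at least as much as the fixed price $x$ would, up to $o(T)$. Hence
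$$\liminf_{T\to\infty}\Pi_T\ge(1-11\varepsilon)b .$$

Since $\Pi_T\le P_T$, $b/p^\star\to1$ and $\varepsilon$ can be taken arbitrarily small, the theorem follows. ∎
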